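# Transient Frequency Control for Fully Actuated Linearized Power Networks with Polylogarithmic Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much stored energy is needed to keep every bus frequency of a power network in a safe interval forever. We consider the linearized swing equations, started at equilibrium, with a storage device at each bus. The injections may vary arbitrarily in time, provided that at each instant their steady-state frequency is safe with a margin and their balanced part can be carried by bounded line flows. We show that virtual inertia, combined with a damping given by a square root of the shifted network Laplacian, guarantees safety on every connected network. The controller can be implemented with communication between neighbors. For $n$ identical buses with identical lines and bounded degree, it needs a capacity of order $\log^2 n$ per bus, and of order $\log n$ on expanders. For narrow safe intervals, we prove that this is optimal on expanders, and optimal up to a factor $(\log\log n)^2$ on rings, even among centralized controllers that know the future. In the same regime, identical linear devices that do not communicate need a capacity polynomial in $n$ on some trees. The controller's guarantees extend to the nonlinear swing equations below an explicit disturbance level that depends on the network but not on the safe interval.

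## 1 Introduction

The devices that react fast enough to hold a frequency inside its limits, such as batteries, flywheels and supercapacitors, contain a finite amount of energy. A guarantee of frequency safety lasts only until one of them is empty or full. The difficulty is a property of the network. A frequency limit caps the speed of the voltage angles, so the line flows cannot follow a change in the injections at once, and the storage must cover the difference. On a long network the angles may have to travel a distance proportional to the number of buses, and the injections may change again before they arrive. This suggests that the storage at each bus must grow polynomially with the network. We show that polylogarithmic growth is enough, and that some growth is unavoidable.

*Literature review.* Zhang and Cortés (2018) use barrier functions to design a distributed controller that makes a frequency interval invariant for the nonlinear swing equations. For constant injections, they prove stability and bound the amplitude of the input. They leave open how the control effort depends on network connectivity, and what is gained from information beyond neighboring buses. Their later designs reduce the effort through predictive layers (Zhang and Cortés, 2019a,b). Recent safety filters treat detailed models, local measurements and power limits (Albustami et al., 2026; Ajeyemi and Dall'Anese, 2026). To our knowledge, none of these works bounds the energy drawn under persistent disturbances.

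Storage-based control and storage sizing have been studied for a step imbalance (Jiang et al., 2021; Lyu et al., 2026). The placement of virtual inertia (Poolla et al., 2017) and scaling laws for large networks (Bamieh et al., 2012) have been studied with quadratic measures, which do not certify the worst bus at the worst time. Lee et al. (2019) certify frequency limits for a given system under bounded disturbances by a small-gain argument, and we use an argument of that kind in Section 6.2.

Three of our tools come from other areas. Square-root damping is classical in mechanics (Chen and Russell, 1982), where it is optimal for an energy criterion (Cox et al., 2004). Bounding the gradient of a heat kernel by its entropy production is a known technique for random walks (Benjamini et al., 2015). Our lower bound for rings is a quantitative form of the $L^1$ non-inequality of Ornstein (1962), and adapts the Riesz product approach of Kazaniecki and Wojciechowski (2014). We prove the versions that we need.

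*Statement of contributions.* The main result, Theorem 5.3, gives a linear controller for the fully actuated linearized network. Starting from equilibrium, it keeps all frequencies safe and all charges bounded under the persistent disturbances defined in Section 3. It applies to every connected graph and all positive inertias, dampings and line weights. The bound on the charge is explicit, and involves the size and the algebraic connectivity of the network only through their logarithms.

We also establish limits on what other controllers can do. Consider identical buses and lines, bounded degree, and a narrow safe interval in the sense of Corollary 5.4. Measured in units of the energy needed to ramp the flow on a single line, the least capacity per bus satisfies the following bounds.

| Network | Controllers | Capacity per bus |
|---|---|---|
| Any | Proposed controller | $O(\log^2 n)$ |
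| Ring | All, even with knowledge of the future | $\Omega\big((\log n/\log\log n)^2\big)$ |
| Expander | All, even with knowledge of the future | $\Theta(\log n)$ |
| Certain trees | Identical, linear, no communication | at least $n^{\alpha}$, $\alpha>0$ |

The last class contains uniform droop, virtual inertia and every rational dynamic variant of them. Relative to that class, communication reduces the storage exponentially. Finally, we bound the power that our controller uses, and extend its guarantees to the nonlinear model for small disturbances.

## 2 Preliminaries

*Notation.* We write $\mathbf 1$ for the vector of ones, $\delta_i$ for the $i$th unit vector, and $x_+=\max\{x,0\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The letter $C$ denotes absolute constants whose value may change.

*Graph theory.* We consider a connected undirected graph with $n\ge2$ vertices, edge-by-vertex incidence matrix $D$, and edge weights $w_e>0$. Its Laplacian is $L=D^T\operatorname{diag}(w)D$, and its weighted degrees are $d_i=L_{ii}$. For a vector $y$ indexed by the edges, $\|y\|_w=\sum_e w_e|y_e|$. The graph has edge expansion $h$ if at least $h|U|$ edges leave every set $U$ of at most $n/2$ vertices. With unit weights, the smallest positive eigenvalue of $L$ is at least $1/n^2$. It is at least $h^2/(2\Delta)$ if the graph has edge expansion $h$ and maximum degree $\Delta$ (Mohar, 1991).

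*Heat kernel.* Given a positive diagonal matrix $E$, let $\mathcal L=E^{-1}L$. This matrix is self-adjoint for the inner product $x^TEy$, so functions of $\mathcal L$ are defined through its eigenvalues. Let $\lambda_2$ be its smallest positive eigenvalue, and set

$$
a=\max_i\frac{d_i}{E_i},\qquad \mu=\frac{\lambda_2}{2a},\qquad H=\log\frac{\sum_jE_j}{\min_jE_j},\qquad \Lambda=H\Big(1+\log\frac1\mu\Big).
$$

The spectrum of $\mathcal L$ lies in $[0,2a]$, so the normalized algebraic connectivity $\mu$ belongs to $(0,1]$. Also $H\ge\log2$. The heat kernel $P_\sigma=e^{-\sigma\mathcal L}E^{-1}$ is symmetric, has positive entries for $\sigma>0$, and satisfies $P_\sigma E\mathbf 1=\mathbf 1$.

## 3 Problem statement

### 3.1 Power network model

Let $M$, $E$ and $Y_b$ be the positive diagonal matrices of inertias $M_i$, dampings $E_i$ and susceptances $b_e$. Fix an operating point with line angles $\lambda^0\in\operatorname{range}(D)$, where $|\lambda^0_e|<\pi/2$. The deviations $\theta$, $\omega$ and $p$ of the angles, frequencies and injections obey

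$$
\dot\theta=\omega,\qquad M\dot\omega=-E\omega-D^TY_b\big(\sin(\lambda^0+D\theta)-\sin\lambda^0\big)+p+u. \tag{1}
$$

Here $u_i$ is the power supplied by the storage at bus $i$. With the weights $w_e=b_e\cos\lambda_e^0$, the linearization is

$$
\dot\theta=\omega,\qquad M\dot\omega=-E\omega-L\theta+p+u. \tag{2}
$$

We work with (2) until Section 6.2. Trajectories start at $\theta=\omega=0$ unless we say otherwise. The network is *homogeneous* if $M_i=M_0$, $E_i=E_0$ and $w_e=w_0$ for all buses and lines.

Fix a safe bound $\bar\omega>0$, a disturbance level $\gamma>0$ and a number $\rho\in[0,1)$. A disturbance is *admissible* if

$$
p(t)=\omega^\infty(t)E\mathbf 1+D^Tf(t),\qquad |\omega^\infty(t)|\le\rho\bar\omega,\qquad |f_e(t)|\le\gamma w_e, \tag{3}
$$

for some measurable $\omega^\infty$ and $f$. The scalar $\omega^\infty=\sum_ip_i/\sum_iE_i$ is the steady-state frequency for the current injections. The condition on $f$ holds, in particular, whenever the steady-state line angles deviate by at most $\gamma$. Thus (3) imposes at each instant the kind of feasibility that Zhang and Cortés (2018) assume for constant injections. It does not restrict how fast or how often $p$ changes, or how many buses are disturbed at once.

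### 3.2 Control goal

Let $S_i(t)=\int_0^tu_i$ be the energy delivered by device $i$, which we call its charge.

*Frequency invariance requirement:*

$$
|\omega_i(t)|\le\bar\omega\quad\text{for all } i \text{ and all } t\ge0. \tag{4}
$$

*Storage requirement:* for given capacities $c_i$,

$$
|S_i(t)|\le c_i\quad\text{for all } i \text{ and all } t\ge0. \tag{5}
$$

*Stability and convergence requirement:* if $p$ is eventually constant, then $(D\theta,\omega)$ converges to the equilibrium of the uncontrolled network, and $u\to0$.

We call the capacities *sufficient* if, for every admissible disturbance, some locally integrable input achieves (4) and (5). This input may depend on the entire disturbance, including its future.

**Remark 3.1** *(A barrier controller can exhaust any storage).* Consider two identical buses under the controller of Zhang and Cortés (2018), with symmetric design functions and thresholds $\pm\bar\omega/2$. It enforces (4) and satisfies $u_i\omega_i\le-|u_i|\bar\omega/2$. For $p=(f,-f)$, symmetry gives $M_0\dot\omega_1=-E_0\omega_1-2w_0\theta_1+f+u_1$.

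Let $f$ jump from $0$ to $\gamma w_0$. Since $\theta_1(t)\le\bar\omega t$, the charge is at most $M_0\bar\omega+E_0\gamma/2-\gamma^2w_0/(4\bar\omega)$ when $\theta_1$ first reaches $\gamma/2$, or in the limit if it never does. At that moment the remaining energy is at most $M_0\bar\omega^2/2$, so the subsequent integral of $|u_1|$ is at most $M_0\bar\omega$. For small $\bar\omega$, the net change of $S_1$ is therefore negative. Once the transient has settled, lower $f$ to zero so slowly that the controller stays inactive. Repeating this cycle drives $S_1$ to $-\infty$. •

## 4 Constraints on controller design

This section gives lower bounds on the capacities. All of them use disturbances with $\omega^\infty=0$. Inertia acts as additional storage. Indeed, under (4) and (5), the vector $R=S-M\omega$ satisfies

$$
\dot R=E\omega+L\theta-D^Tf,\qquad R(0)=0,\qquad |R_i|\le\hat c_i:=c_i+M_i\bar\omega . \tag{6}
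$$

In a homogeneous network with a common capacity $c$, we write $\hat c=c+M_0\bar\omega$.

### 4.1 Constraints imposed by a single contingency

**Lemma 4.1** *(Lower bound from a step).* Sufficient capacities satisfy, for every nonconstant $v\in\mathbb R^n$,

$$
\sum_i\hat c_i|v_i|\ \ge\ \frac{\big(\gamma\|Dv\|_w-\bar\omega\|Ev\|_1\big)_+^2}{2\bar\omega\|Lv\|_1}.
$$

In particular, $\hat c_i\ge(\gamma d_i-E_i\bar\omega)_+^2/(4d_i\bar\omega)$ at every bus.

*Proof.* Take $f_e=\gamma w_e\operatorname{sign}(Dv)_e$. By (4), $|\theta_i(t)|\le\bar\omega t$. Multiplying (6) by $-v^T$ and integrating gives

$$
\sum_i\hat c_i|v_i|\ge t\big(\gamma\|Dv\|_w-\bar\omega\|Ev\|_1\big)-\tfrac12\bar\omega t^2\|Lv\|_1 .
$$

Maximize over $t\ge0$. The last claim is the case $v=\delta_i$. ∎

The natural unit of capacity in a homogeneous network is therefore $\gamma^2w_0/\bar\omega$. A bounded number of units is not enough, even when the network is very well connected.

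**Proposition 4.2** *(Lower bound on expanders).* Consider a homogeneous network with maximum degree $\Delta\ge2$, edge expansion $h$, and $E_0\bar\omega\le\gamma w_0h/4$. If $r_0=\log_\Delta(n/8)-1$ is positive, then every sufficient common capacity satisfies

$$
\hat c\ \ge\ \frac{h^2r_0}{256\Delta}\cdot\frac{\gamma^2w_0}{\bar\omega}.
$$

*Proof.* Fix a bus $x$, and let $\sigma=r_0/(4\Delta)$ and $v=(I+\sigma L/w_0)^{-1}\delta_x$. This is a probability vector, and $\|Lv\|_1\le2w_0/\sigma$. Multiplying $v+\sigma Lv/w_0=\delta_x$ by the vector of graph distances from $x$ shows that the mean distance under $v$ is at most $\sigma\Delta=r_0/4$.

The ball of radius $r_0$ thus has mass at least $3/4$. It contains at most $n/8$ buses, so $\sum_j(v_j-2/n)_+\ge1/2$. For $t\ge2/n$, the set $\{j:v_j>t\}$ has at most $n/2$ elements. Applying edge expansion to these sets and integrating in $t$ gives $\|Dv\|_w\ge w_0h/2$. The claim follows from Lemma 4.1. ∎

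### 4.2 Constraint imposed by persistent disturbances

The next result uses a disturbance built from waves of many wavelengths that travel in alternating directions.

**Theorem 4.3** *(Lower bound on rings).* There are absolute constants $c_0,\ell_0>0$ with the following property. Consider a homogeneous ring, and let $\ell=\min\{n,\ \gamma w_0/(E_0\bar\omega)\}$. If $\ell\ge\ell_0$, then every sufficient common capacity satisfies

$$
\hat c\ \ge\ c_0\Big(\frac{\log\ell}{\log\log\ell}\Big)^2\frac{\gamma^2w_0}{\bar\omega}.
$$

*Proof.* We derive an inequality that all test functions must satisfy, and then apply it to a random one.

*Step 1: the test inequality.* Let $\Phi:[0,\infty)\to\mathbb R^n$ be smooth, and choose $f=\gamma w_0\operatorname{sign}(D\dot\Phi)$. Multiply (6) by $\dot\Phi^T$ and integrate over $[0,T]$. Integrate by parts in the terms containing $\dot R$ and $L\theta$. Using (4), (6) and $\|\theta(T)\|_\infty\le\bar\omega T$, we obtain

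$$
\gamma w_0\int_0^T\|D\dot\Phi\|_1\le\int_0^T\Big(E_0\bar\omega\|\dot\Phi\|_1+\bar\omega\|L\Phi\|_1+\hat c\|\ddot\Phi\|_1\Big)+\bar\omega T\|L\Phi(T)\|_1+\hat c\|\dot\Phi(T)\|_1. \tag{7}
$$

This inequality no longer involves the input.

*Step 2: a random function with a large mixed derivative.* Fix a smooth 1-periodic function $\beta\ge0$ with mean one, supported in $[0,1/4]$ modulo 1. Let $Z$ be a periodic function with $Z''=\beta-1$. Let $k$ be the largest integer with $k^k\le\ell$, and put

$$
N_j=k^j\lceil n/\ell\rceil/n .
$$

Then $nN_j$ is an integer, $N_0\ge1/\ell$ and $N_k\le2$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. For $(x,y)\in\mathbb R^2$, define

$$
\xi_j=N_j\big(x+(-1)^jy\big)+U_j,\qquad \Pi_j=\prod_{i=1}^j\beta(\xi_i),\qquad F=\sum_{j=1}^k\frac{\Pi_{j-1}Z(\xi_j)}{N_j^2},
$$

with $\Pi_0=1$. The function $F$ has period $n$ in $x$. At each point the $\xi_j$ are independent and uniform modulo 1, so the expectations below do not depend on $(x,y)$.

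Undifferentiated factors of $\Pi_{j-1}$ have mean one. Hence each derivative of order $m\le3$ satisfies

$$
\mathbb E|\partial^m\Pi_{j-1}|\le C\Big(\sum_{1\le i<j}N_i\Big)^m\le C(N_j/k)^m .
$$

In a second derivative of $F$, the terms in which some $\Pi_{j-1}$ is differentiated therefore contribute at most $k\cdot C/k=C$ in expectation. The other terms are multiples of $\Pi_{j-1}Z''(\xi_j)=\Pi_j-\Pi_{j-1}$. For $F_{xx}$ and $F_{yy}$ they telescope to $\Pi_k-1$. For $F_{xy}$ they add up to

$$
X=\sum_{j=1}^k(-1)^j(\Pi_j-\Pi_{j-1}).
$$

For $1\le j<k$, let $\mathcal A_j$ be the event that $\xi_1,\dots,\xi_j$ lie in $[0,1/4]$ modulo 1 and $\xi_{j+1}$ does not. These events are disjoint. On $\mathcal A_j$ we have $\Pi_i=0$ for $i>j$, and so $|X|\ge2\Pi_j-2\sum_{i=0}^{j-1}\Pi_i$. Moreover, $\mathbb E[\Pi_i;\mathcal A_j]=\frac34\,4^{i-j}$ for $i\le j$. It follows that $\mathbb E[|X|;\mathcal A_j]\ge\frac32(1-\frac13)=1$, and hence $\mathbb E|X|\ge k-1$.

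The same derivative bounds give $\mathbb E|F_{xxy}|\le C\sum_jN_j$ and $\mathbb E|F_y|\le C\sum_jN_j^{-1}$. In summary,

$$
\mathbb E|F_{xy}|\ge k-C,\qquad \mathbb E|F_{xx}|+\mathbb E|F_{yy}|+\mathbb E|F_{xxy}|\le C,\qquad \mathbb E|F_y|\le C\ell . \tag{8}
$$

*Step 3: conclusion.* For $v>0$, take $\Phi_x(t)=F(x,vt)/v$, where $x\in\mathbb Z/n\mathbb Z$. A second difference in $x$ is an average of second derivatives, so $\mathbb E|(L\Phi)_x|\le Cw_0/v$. The difference $F_y(x+1,y)-F_y(x,y)$ differs from $F_{xy}(x,y)$ by at most $\int_0^1|F_{xxy}(x+r,y)|\,dr$.

Take expectations in (7), divide by $nT$ and let $T\to\infty$. By (8) and $E_0\bar\omega\ell\le\gamma w_0$,

$$
\gamma w_0(k-C)\le C\big(\bar\omega w_0/v+\hat cv\big).
$$

Choose $v=\sqrt{\bar\omega w_0/\hat c}$. The result follows because $k\ge\log\ell/\log\log\ell-1$ for large $\ell$. ∎

### 4.3 Constraint on controllers without communication

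We now let every bus apply the same linear law to its own frequency, so that $u_i(s)=-K(s)\omega_i(s)$ in the Laplace domain. The real rational function $K$ is arbitrary and may be tuned to the network. We only assume that the closed loop is well posed, with proper transfer matrices from $f$ to $\omega$ and to $S$.

**Theorem 4.4** *(Polynomial storage for identical linear devices).* There exist $\alpha>0$ and arbitrarily large trees of maximum degree three with the following property. Suppose that the network is homogeneous and $E_0\bar\omega\le\gamma w_0/n$. If a law of the above form achieves (4) and (5) with common capacity $c$ for all admissible disturbances, then

$$
\hat c\ge n^\alpha\,\gamma^2w_0/\bar\omega .
$$

*Proof.* The argument is of Bode gain–phase type. We show that the response of a bus must have the gain of an inertia over a wide range of frequencies, but cannot have its phase.

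Let $J$ be large. For each $l=1,\dots,2^J$, take a complete binary tree of depth $J$ and replace every edge by a path of $l$ edges. Join its root to the $l$th vertex of an additional path with $2^J$ vertices. The resulting tree has $2^J\le n\le C8^J$. Set $Q=1+\hat c\bar\omega/(\gamma^2w_0)$. It suffices to show that $\log Q\ge J/C$, so we may assume that $Q\le2^{J/80}$.

Let $L_1=L/w_0$, and define

$$
z(s)=\frac{s(M_0s+E_0+K(s))}{w_0},\qquad \mathcal N(s)=\|(zI+L_1)^{-1}D^T\|_\infty,\qquad r=\frac{\gamma|s|}{\bar\omega}.
$$

We work in the region $\operatorname{Re}s>0$, $2^{-J/20}\le r\le2^{-J/40}$. For now we omit the finitely many points where $z$ has a pole or $zI+L_1$ is singular.

In the right half-plane, the $\|\cdot\|_\infty$ norm of a transfer matrix is at most its peak-to-peak gain. Thus (4) and (5) give $\gamma|s|\mathcal N\le\bar\omega$ and $\gamma|K|\mathcal N\le c$. Since $E_0\bar\omega/(\gamma w_0)\le1/n\le r$, we obtain

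$$
\mathcal N\le1/r,\qquad |z|\,\mathcal N\le Qr . \tag{9}
$$

*Step 1: the modulus of $z$.* Let $1\le m\le2^{J-2}$ be an integer. On a subdivided edge of length $2^J$, let $\vartheta$ interpolate linearly the values $0,1,0,-1,0$ at points $m$ edges apart. Set $\vartheta=0$ elsewhere. Taking partial sums gives $\vartheta=D^Ty$ with $\|y\|_\infty\le m$. Then $(zI+L_1)\vartheta=D^T(zy+D\vartheta)$, and so

$$
1\le\mathcal N\,(|z|m+1/m).
$$

Combine this with the first inequality of (9) for $m=\lceil2/r\rceil$, and with the second for $m=\lfloor1/(2Qr)\rfloor$. This gives

$$
r^2/6\le|z|\le8Q^2r^2 . \tag{10}
$$

In particular, $z$ is uniformly small when $J$ is large.

*Step 2: the argument of $z$.* We claim that $|\arg(-z)|\ge\epsilon_0$ for a small absolute constant $\epsilon_0>0$. Suppose otherwise. Write $z=2\cosh\nu-2$ with $\nu$ small and close in direction to the positive imaginary axis. Let $l$ be the integer nearest to $\pi/(2|\nu|)$. By (10), $2\le l\le2^J$. Since $l\nu=i\pi/2+O(\epsilon_0+|\nu|)$, the numbers

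$$
\Xi=\frac{\sinh l\nu}{\sinh\nu},\qquad \chi=3\cosh l\nu-\frac{z\Xi}2
$$

satisfy $|\Xi|\ge1$ and $|\chi|\le1/2$, provided that $\epsilon_0$ is small and $J$ is large.

In the $l$th binary tree, let $x$ and $x'$ be the two original vertices of depth one, and put $v=(zI+L_1)^{-1}(\delta_x-\delta_{x'})$. By symmetry, $v$ takes values $\pm v_j$ on the $2^j$ original vertices of depth $j$, and $v_0=0$. On a subdivided edge with end values $v'$ and $v''$, its value at distance $m$ from the first end is

$$
\frac{v'\sinh((l-m)\nu)+v''\sinh(m\nu)}{\sinh l\nu}.
$$

The equations at the original vertices therefore read

$$
\chi v_1-2v_2=\Xi,\qquad \chi v_j-v_{j-1}-2v_{j+1}=0\quad(2\le j<J).
$$

Let $V_0=1$ and $V_j=2^j|v_j|$ for $j\ge1$. Then $V_{j-1}\le V_j/4+V_{j+1}/2$ for $1\le j<J$, so one of $V_j$ and $V_{j+1}$ is at least $\frac43V_{j-1}$. Iterating gives $\|v\|_1\ge(4/3)^{\lfloor J/2\rfloor}\ge2^{J/5}$.

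The vector $(Dv)^T$ is a difference of two rows of $(zI+L_1)^{-1}D^T$. Hence

$$
4/r\ge4\mathcal N\ge2\|Dv\|_1\ge\|L_1v\|_1\ge|z|\,\|v\|_1-2\ge r^22^{J/5}/6-2 .
$$

This is impossible for large $J$, because $r^32^{J/5}\ge2^{J/20}$. The claim follows.

*Step 3: conclusion.* By continuity, Steps 1 and 2 also hold at the omitted points. Write $\gamma s/\bar\omega=e^{x+iy}$. With the principal logarithm, $G=\log z-2(x+iy)$ is analytic in our region. It is real for $y=0$, and (10) confines $\operatorname{Re}G$ to an interval of length $\log(48Q^2)$.

At $y_0=\pi/2-\epsilon_0/4$, Step 2 gives $\operatorname{Im}G\le-\epsilon_0/2$. By the Cauchy–Riemann equations,

$$
\frac{d}{dx}\int_0^{y_0}\operatorname{Re}G\,dy\le-\frac{\epsilon_0}{2}.
$$

The range of $x$ has length $J\log2/40$. Integrating over it yields $\frac\pi2\log(48Q^2)\ge\epsilon_0J\log2/80$, as required. ∎

## 5 Distributed controller synthesis

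Our design gives all buses the same time constant and damps each oscillatory mode roughly in proportion to its natural frequency. Let

$$
\tau=\frac{112\,a\Lambda\,\gamma^2}{(1-\rho)^2\bar\omega^2},\qquad B=(I+4\tau\mathcal L)^{1/2},\qquad A=\frac{B-I}{2\tau}. \tag{11}
$$

As in Zhang and Cortés (2018), let $q=E\omega+L\theta-p$. Bus $i$ obtains $q_i$ from its frequency, its injection and the flows on its lines. The controller is

$$
u=q-\tau^{-1}M\big(E^{-1}q+(B-I)\omega\big). \tag{12}
$$

Since (2) reads $M\dot\omega=u-q$, the closed loop is

$$
\tau\ddot\theta+B\dot\theta+\mathcal L\theta=E^{-1}p. \tag{13}
$$

Along its solutions, $u=(M-\tau E)\dot\omega-E(B-I)\omega$. The input is thus a virtual inertia plus a damping that vanishes when all frequencies agree. Integrating gives

$$
S=M\omega-\tau E(\omega+2A\theta). \tag{14}
$$

The charge is a function of the state, so an excursion that returns to the operating point uses no net energy.

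It remains to bound $\omega$ and $\omega+2A\theta$ at each bus. Summing over the modes would lose a power of $n$. Instead, we write both responses as mixtures of heat kernels and use the following estimate.

**Lemma 5.1** *(Gradient of the heat kernel).* For every bus $i$, the function $g_i(\sigma)=\|DP_\sigma\delta_i\|_w$ satisfies

$$
\int_0^\infty\frac{g_i(\sigma)}{\sqrt\sigma}\,d\sigma\le\sqrt{7a\Lambda},\qquad \int_0^\infty g_i(\sigma)\,d\sigma\le\frac{3H}{2\sqrt\mu}.
$$

*Proof.* Let $v=P_\sigma\delta_i$, so that $E\,dv/d\sigma=-Lv$ and $\sum_jE_jv_j=1$. Summing over the edges,

$$
g_i\le\sum_{\{j,k\}}w_{jk}(v_j+v_k)=\sum_jd_jv_j\le a. \tag{15}
$$

Let $\bar E=\sum_jE_j$, and consider the relative entropy $\mathcal H(\sigma)=\sum_jE_jv_j\log(\bar Ev_j)\ge0$. It satisfies $\mathcal H(0)\le H$. Using $\log x\le x-1$ and the spectral gap,

$$
\mathcal H(\sigma)\le\bar E\sum_jE_j(v_j-1/\bar E)^2\le e^{H-2\lambda_2\sigma}.
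$$

For $x,y>0$ we have $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$. Together with the Cauchy–Schwarz inequality and (15), this gives

$$
-\mathcal H'=\sum_{\{j,k\}}w_{jk}(v_j-v_k)\log\frac{v_j}{v_k}\ge\frac{2g_i^2}{a}.
$$

Consequently,

$$
\int_\sigma^\infty g_i^2\le\frac a2\min\big\{H,\ e^{H-2\lambda_2\sigma}\big\}. \tag{16}
$$

Put $\sigma_0=H/(2a)$ and $\sigma_1=H/\lambda_2=\sigma_0/\mu$. Since $H\ge\log2$, we have $\sum_{m\ge1}e^{(1/2-m)H}\le\sqrt2$. We split the first integral into three parts.

- On $[0,\sigma_0]$, inequality (15) gives at most $\sqrt{2aH}$.
- On $[\sigma_0,\sigma_1]$, Cauchy–Schwarz and (16) give at most $\sqrt{(aH/2)\log(1/\mu)}$.
- On $[m\sigma_1,(m+1)\sigma_1]$ with $m\ge1$, they give at most $\sqrt{(a/2)\log2}\;e^{(1/2-m)H}$. These terms add up to at most $\sqrt{aH}$.

The first claim follows because $\big(1+\sqrt2+\sqrt{x/2}\big)^2\le7(1+x)$ for $x\ge0$.

For the second, apply Cauchy–Schwarz and (16) on each interval $[m\sigma_1,(m+1)\sigma_1]$ with $m\ge0$. The total is at most $\sqrt{a\sigma_1/2}\,(\sqrt H+\sqrt2)\le3H/(2\sqrt\mu)$. ∎

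For $t,\sigma>0$, define

$$
\varphi(t)=1-e^{-t/\tau},\qquad \eta(t,\sigma)=\frac{t}{\sqrt{4\pi\tau\sigma^3}}\exp\Big(-\frac{(t-\sigma)^2}{4\tau\sigma}\Big).
$$

**Lemma 5.2** *(Closed-loop impulse response).* The impulse response of (13) from $E^{-1}p$ to $\theta$ is $\varphi(t)e^{-tA}$, and

$$
e^{-tA}=\int_0^\infty\eta(t,\sigma)\,e^{-\sigma\mathcal L}\,d\sigma . \tag{17}
$$

Moreover, for every $\sigma>0$,

$$
\int_0^\infty\varphi\eta\,dt=1,\qquad \int_0^\infty\big(\dot\varphi\,\eta+\varphi\,|\partial_t\eta|\big)\,dt\le\frac{6}{\sqrt{\pi\tau\sigma}}. \tag{18}
$$

*Proof.* By (11), $B=I+2\tau A$ and $\mathcal L=A+\tau A^2$. Therefore

$$
\tau s^2I+sB+\mathcal L=(sI+A)\big((\tau s+1)I+\tau A\big),
$$

and partial fractions give the impulse response. To obtain (17), use the standard Laplace transform

$$
\int_0^\infty\frac{t}{\sqrt{4\pi\tau\sigma^3}}\,e^{-t^2/(4\tau\sigma)}e^{-x\sigma}\,d\sigma=e^{-t\sqrt{x/\tau}} .
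$$

Apply it with $x=\lambda+1/(4\tau)$ for each eigenvalue $\lambda$ of $\mathcal L$, and multiply by $e^{t/(2\tau)}$.

To prove (18), fix $\sigma$ and let $N$ be the centered Gaussian density with variance $2\tau\sigma$. Then

$$
\varphi\eta=\frac t\sigma\big(N(t-\sigma)-N(t+\sigma)\big),\qquad \dot\varphi\,\eta=\frac{t}{\tau\sigma}N(t+\sigma).
$$

The first formula gives $\int_0^\infty\varphi\eta\,dt=\sigma^{-1}\int_{\mathbb R}tN(t-\sigma)\,dt=1$. The second, together with $N(t+\sigma)\le N(t)$, gives $\int_0^\infty\dot\varphi\eta\,dt\le2N(0)$. Next,

$$
\sigma\varphi\eta=(t-\sigma)N(t-\sigma)-(t+\sigma)N(t+\sigma)+\sigma\big(N(t-\sigma)+N(t+\sigma)\big).
$$

The derivative of $x\mapsto xN(x)$ is at most $N(0)$ in absolute value, so $\varphi\eta\le4N(0)$.

Finally, $\eta$ is log-concave in $t$ and vanishes at $0$ and $\infty$. It therefore increases up to some $t^*$ and decreases afterwards. Integrating by parts on each side of $t^*$,

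$$
\int_0^\infty\varphi|\partial_t\eta|\,dt\le2\varphi(t^*)\eta(t^*,\sigma)+\int_0^\infty\dot\varphi\eta\,dt .
$$

The second integral in (18) is thus at most $12N(0)=6/\sqrt{\pi\tau\sigma}$. ∎

We can now state the main result.

**Theorem 5.3** *(Transient frequency control with bounded storage).* Consider (2) on any connected network under the controller (12).

(i) For every admissible disturbance, $|\omega_i(t)|\le\bar\omega$ for all $i$ and all $t\ge0$.

(ii) For every admissible disturbance, all $i$ and all $t\ge0$,

$$
|S_i(t)|\ \le\ (M_i+\tau E_i)\bar\omega\ =\ M_i\bar\omega+\frac{112}{(1-\rho)^2}\cdot\frac{\gamma^2aE_i}{\bar\omega}\cdot H\Big(1+\log\frac1\mu\Big).
$$

(iii) If $p$ is eventually constant, then from every initial state $(D\theta,\omega)$ converges exponentially to the equilibrium of the uncontrolled network, and $u\to0$ exponentially.

*Proof.* By Lemma 5.2, the impulse responses from $E^{-1}p$ to $\omega$ and to $\omega+2A\theta$ are, respectively,

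$$
\dot\varphi\,e^{-tA}\pm\varphi\,\frac{d}{dt}e^{-tA}=\int_0^\infty(\dot\varphi\,\eta\pm\varphi\,\partial_t\eta)\,e^{-\sigma\mathcal L}\,d\sigma .
$$

We treat the two terms of (3) separately. Since $A\mathbf 1=0$, the term $\omega^\infty E\mathbf 1$ contributes $(\dot\varphi*\omega^\infty)\mathbf 1$ to both outputs. As $\dot\varphi$ is a probability density, this contribution is at most $\rho\bar\omega$ in absolute value.

For the other term, the symmetry of $P_\sigma$ gives, at every time,

$$
\big|(e^{-\sigma\mathcal L}E^{-1}D^Tf)_i\big|=|f^TDP_\sigma\delta_i|\le\gamma g_i(\sigma).
$$

By (18), Lemma 5.1 and (11), its contribution to the $i$th entry of either output is at most

$$
\frac{6\gamma}{\sqrt{\pi\tau}}\int_0^\infty\frac{g_i(\sigma)}{\sqrt\sigma}\,d\sigma\le\frac{6\gamma\sqrt{7a\Lambda}}{\sqrt{\pi\tau}}=\frac{3}{2\sqrt\pi}(1-\rho)\bar\omega .
$$

Hence

$$
\max\big\{\|\omega\|_\infty,\ \|\omega+2A\theta\|_\infty\big\}\le\big(\rho+0.85(1-\rho)\big)\bar\omega<\bar\omega . \tag{19}
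$$

This proves (i), and (ii) follows from (14).

For (iii), let $\alpha_j$ be an eigenvalue of $A$. The corresponding mode of (13) has poles $-\alpha_j$ and $-\alpha_j-1/\tau$. All these poles are negative except one zero, which corresponds to a common shift of the angles. Thus $\omega\to\omega^\infty\mathbf 1$ and $\dot\omega\to0$. Since $B\mathbf 1=\mathbf 1$, we get $L\theta\to p-\omega^\infty E\mathbf 1$ and $u\to0$. ∎

If the damping is proportional to the degree, then $aE_i=d_i$. If also $E_i\bar\omega\le\gamma d_i/2$ and $\rho\le1/2$, Lemma 4.1 shows that (12) attains the least possible $\hat c_i$ within a factor $C\Lambda$, at all buses simultaneously. For homogeneous networks, the results of Section 4 give a sharper comparison.

**Corollary 5.4** *(Storage and connectivity).* Consider homogeneous networks of degree at most $\Delta$, with $\rho\le1/2$. Assume that the safe interval is narrow, in the sense that

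$$
M_0\bar\omega^2\le\gamma^2w_0,\qquad E_0\bar\omega\le\gamma w_0/n .
$$

Let $c^*$ be the infimum of the sufficient common capacities, in units of $\gamma^2w_0/\bar\omega$. As $n\to\infty$:

(i) $c^*=O(\Delta\log^2n)$ on every network;

(ii) $c^*=\Omega\big((\log n/\log\log n)^2\big)$ on rings;

(iii) $c^*=\Theta(\log n)$ on networks with fixed $\Delta$ and fixed edge expansion $h>0$.

The controller (12) achieves the upper bounds.

*Proof.* Here $H=\log n$ and $aE_0\le\Delta w_0$. The eigenvalue bounds of Section 2 give $\mu\ge1/(2\Delta n^2)$ in general, and $\mu\ge h^2/(4\Delta^2)$ in case (iii). Apply Theorem 5.3, Theorem 4.3 and Proposition 4.2. ∎

**Remark 5.5** *(Implementation with communication between neighbors).* The matrix $B$ is dense, but its action can be computed by local filters. Since $B\mathbf 1=\mathbf 1$, interpolation on the spectrum gives $B-I=\sum_{j=1}^{n-1}\pi_j\mathcal L^j$, with coefficients computed offline. Let $\zeta_0=\omega$, and run

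$$
\varepsilon\dot\zeta_j=-\zeta_j+\mathcal L\zeta_{j-1},\qquad\zeta_j(0)=0,\qquad 1\le j<n.
$$

Each bus needs only its own variables and those of its neighbors. In (12), replace $(B-I)\omega$ by

$$
\sum_j\pi_j\zeta_j=(B-I)\omega-\varepsilon\dot y,\qquad\text{where } y=\sum_j\pi_j\sum_{m=1}^j\mathcal L^{j-m}\zeta_m .
$$

This adds $\varepsilon\dot y$ to the right side of (13), and $\varepsilon Ey$ to that of (14). The peak-to-peak gain from $\omega$ to $y$ is bounded independently of $\varepsilon$. The transfer matrices from $\varepsilon y$ to $\omega$ and to $\omega+2A\theta$ are proper and stable. The bounds on the frequency and the charge therefore change by $O(\varepsilon)$.

Since (19) has a margin, statements (i) and (ii) of Theorem 5.3 persist for small $\varepsilon$. So does (iii), by singular perturbation, because the filters are exponentially stable. The required $\varepsilon$ depends on the network and on $\tau$. We make no claim about the efficiency of this implementation. •

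**Remark 5.6** *(Passive buses need no storage).* Suppose that the buses outside a set $\mathfrak C$, with $|\mathfrak C|\ge2$, have $M_i=E_i=0$ and no input, and that the requirements are imposed on $\mathfrak C$ only. Let $\Psi$ be the nonnegative matrix of harmonic extension from $\mathfrak C$. Eliminating the other buses gives (2) on $\mathfrak C$, with Laplacian $\Psi^TL\Psi$ and injection $\Psi^Tp$.

Redefine $a=\max_{i\in\mathfrak C}(\Psi^Td)_i/E_i$ and $g_i=\|D\Psi P_\sigma\delta_i\|_w$. Then (15) holds for $\Psi v$. Since $L\Psi v$ vanishes outside $\mathfrak C$, the formula for $-\mathcal H'$ also holds for $\Psi v$ on the original graph. Lemma 5.1 and Theorem 5.3 follow with the same proofs. •

## 6 Closed-loop performance analysis

### 6.1 Bounds on controller magnitude

The small capacity does not come at the price of a large power.

**Proposition 6.1** *(Bound on the input).* For every admissible disturbance, the controller (12) satisfies

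$$
|u_i(t)|\le(E_i+M_i/\tau)\big(3+10\sqrt{a\tau}\big)\bar\omega .
$$

In the setting of Corollary 5.4 with fixed $\Delta$, this is $O(\gamma w_0\log n)$.

*Proof.* By (17), $e^{-tA}$ is a stochastic matrix. Hence $A$ has zero row sums and nonpositive off-diagonal entries. Its diagonal entries are at most its largest eigenvalue, which is at most $\sqrt{2a/\tau}$ because $\mathcal L=A+\tau A^2$. Thus $\|A\|_\infty\le3\sqrt{a/\tau}$.

By (19), $\|A\theta\|_\infty\le\bar\omega$. It follows that

$$
\|\mathcal L\theta\|_\infty\le(1+3\sqrt{a\tau})\bar\omega,\qquad \|(B-I)\omega\|_\infty\le6\sqrt{a\tau}\,\bar\omega .
$$

Moreover, $\|E^{-1}p\|_\infty\le\bar\omega+\gamma a\le(1+\sqrt{a\tau})\bar\omega$. Therefore $\|E^{-1}q\|_\infty\le(3+4\sqrt{a\tau})\bar\omega$, and the bound follows from (12). The last claim follows by substituting (11). ∎

### 6.2 Robustness to the nonlinear power flows

We return to (1), and let each bus compute $q_i$ from the deviations of its true line flows. Define

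$$
\kappa=\min_e\cos\lambda_e^0,\qquad \Gamma=\max_e\int_0^\infty\sum_{e'}w_{e'}\big|(DP_\sigma D^T)_{ee'}\big|\,d\sigma .
$$

Neither number depends on $\bar\omega$. Lemma 5.1 gives $\Gamma\le3H/\sqrt\mu$ on every network, which is $O(\log n)$ on homogeneous expanders of bounded degree. On a homogeneous ring, the identity $P_\sigma=P_{\sigma/2}EP_{\sigma/2}$, translation invariance and (16) give

$$
\Gamma\le\frac{E_0}{w_0}\int_0^\infty g_i(\sigma/2)^2\,d\sigma\le2\log n .
$$

In both cases the next result allows $\gamma$ of order $\kappa/\log^2n$.

**Proposition 6.2** *(Guarantees for the nonlinear swing equations).* Consider (1).

(i) Suppose that $\gamma<4\kappa/(9\Gamma^2)$, and use (12) with $3\gamma/2$ in place of $\gamma$ in (11). For every admissible disturbance and all $t\ge0$,

$$
|\omega_i|\le\bar\omega,\qquad |S_i|\le(M_i+\tau E_i)\bar\omega,\qquad \|D\theta\|_\infty<\sqrt{\kappa\gamma}.
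$$

If $p$ is also eventually constant, then $(D\theta,\omega)$ converges to an equilibrium of the uncontrolled network, and $u\to0$.

(ii) Among the inputs that keep $\|D\theta\|_\infty\le\sqrt{\kappa\gamma}$, Lemma 4.1, Proposition 4.2 and Theorem 4.3 hold with $\gamma/2$ in place of $\gamma$.

*Proof.* Model (1) is model (2) with $f$ replaced by $f-r(D\theta)$, where

$$
r_e(x)=b_e\big(\sin(\lambda_e^0+x_e)-\sin\lambda_e^0-x_e\cos\lambda_e^0\big).
$$

We have $|r_e|\le w_ex_e^2/(2\kappa)$ and $|\partial r_e/\partial x_e|\le w_e|x_e|/\kappa$. In particular, $|r_e|\le\gamma w_e/2$ whenever $\|D\theta\|_\infty\le\sqrt{\kappa\gamma}$.

In the proofs of the lower bounds, $f$ enters only through identities of the form $f^TDv=\gamma\|Dv\|_w$. Now $(f-r)^TDv\ge\frac\gamma2\|Dv\|_w$, which proves (ii).

For (i), the closed loop is globally Lipschitz in the state, so its solution exists for all time. As long as $\|D\theta\|_\infty\le\sqrt{\kappa\gamma}$, the flow $f-r$ is admissible at level $3\gamma/2$. Lemma 5.2 and the first identity in (18) then give

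$$
\|D\theta\|_\infty\le\tfrac32\Gamma\gamma<\sqrt{\kappa\gamma}.
$$

By continuity, this holds for all time, and Theorem 5.3 gives the other two bounds.

Suppose finally that $p$ is eventually constant, so that $f$ may be taken eventually constant as well. Consider the map

$$
x\mapsto\int_0^\infty DP_\sigma D^T\big(f-r(x)\big)\,d\sigma .
$$

It sends the ball $\|x\|_\infty\le\frac32\Gamma\gamma$ into itself, with Lipschitz constant at most $3\Gamma^2\gamma/(2\kappa)<2/3$. Since $\int_0^\infty DP_\sigma D^T\,d\sigma=DL^\dagger D^T$, its fixed point $x^*$ is the deviation of the line angles at an uncontrolled equilibrium. Applying the gain bound $\Gamma$ to the difference gives

$$
\limsup_{t\to\infty}\|D\theta-x^*\|_\infty\le\tfrac23\limsup_{t\to\infty}\|D\theta-x^*\|_\infty .
$$

Hence $D\theta\to x^*$. The input of (13) then converges, so $\omega\to\omega^\infty\mathbf 1$ and $u\to0$. ∎

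## 7 Conclusions

We have shown that a fully actuated linearized power network can keep all its frequencies safe indefinitely with finite storage, under every disturbance of the form (3). On homogeneous networks of bounded degree with a narrow safe interval, the worst-case capacity per bus is $(\log n)^{2+o(1)}$ in natural units. Knowledge of the future does not improve this exponent, whereas identical linear devices without communication can need a power of $n$.

Several questions remain open. A factor $(\log\log n)^2$ separates our bounds on rings. Theorem 4.4 does not cover nonlinear or nonidentical devices. Unlike the barrier controller, our design has no deadband, and its input vanishes only asymptotically. We have also not treated buses that have inertia or damping but no storage, or disturbances in the nonlinear model above the level of Proposition 6.2.
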